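\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\T}{{\sf T}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\bell}{\boldsymbol{\ell}}
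\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\mm}{\mathfrak{m}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\begin{document}

\title{Identifying Data from Averaged Random Fourier Features without the Seed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clients in federated domain adaptation can compare their data by exchanging averages of random Fourier features. The frequencies come from a shared seed, which the server relaying the messages need not know. We ask what such a message reveals to an observer who knows none of the frequencies.

For the Gaussian kernel, we prove that the distribution of the message determines \emph{every} finite weighted dataset up to an orthogonal transformation. No assumption is made on the dimension, the sample size, or the position of the points. The proof is arithmetic: a Galois automorphism shows that two datasets that are indistinguishable at one kernel bandwidth are indistinguishable at all bandwidths. It also shows that stochastic block models with positive edge probabilities are identifiable from clique densities alone.

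With $N$ features and bounded data, one message gives the $n$ data points, up to this transformation, with an error that decays polynomially in $N$ uniformly in the dimension. It gives $n$ exactly if the points are distinct and $N$ is large. In the other direction, reconstruction to constant accuracy requires $N\ge e^{\Omega(n)}$ in the worst case.
\end{abstract}

\begin{IEEEkeywords}
Random features, kernel mean embedding, federated domain adaptation, identifiability, graph homomorphism
\end{IEEEkeywords}

\section{Introduction}

Random Fourier features (RFFs)~\cite{rahimi} turn the maximum mean discrepancy between two datasets into an approximate Euclidean distance between two vectors. The FedRF-TCA protocol of Feng et al.~\cite{feng} builds on this fact. A client with data $\X\in\RR^{p\times n}$ draws a Gaussian matrix $\bOmega\in\RR^{N\times p}$ from a seed common to all clients, forms the feature matrix $\bSigma\in\RR^{2N\times n}$, and transmits the average $\bSigma\bell\in\RR^{2N}$ of its columns.

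Two privacy benefits are claimed for this design in~\cite[Remark~2]{feng}. The server should be unable to infer $n$, because the length of the message does not depend on $n$. It should also be unable to infer $\X$, because the features are periodic functions of random projections of $\X$. An observer who knows $\bOmega$ faces a standard problem of compressive learning~\cite{gribonval}, so these claims are most plausible when the seed is kept from the server. Doing so costs the clients no accuracy, since they still use the same frequencies as one another.

The server then sees $N$ values of the empirical characteristic function of the data, without knowing where it was evaluated. These are i.i.d.\ points of the unit disk. However large $N$ is, the server can learn no more than one probability distribution in the \emph{plane}. How much of a configuration of $n$ points in $\RR^p$ survives in that distribution?

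\subsection{Our Approach and Contribution}

Orthogonal transformations of the data leave the distribution unchanged. We show that nothing else does. Our contributions are the following.
\begin{enumerate}
\item \textbf{Identifiability of every dataset.} The law of the message determines the weighted dataset up to an orthogonal transformation (Theorem~\ref{theo:main}). This includes linearly dependent and highly symmetric data, and the signed weights of Transfer Component Analysis (TCA). It follows from Theorem~\ref{theo:clique}, by which homomorphism counts from \emph{complete} graphs distinguish all weighted graphs with positive edge weights.
\item \textbf{Recovery from one message.} A moment estimator recovers the sample size and the data, at a polynomial rate in $N$ that is independent of $p$ (Theorem~\ref{theo:upper}).
\item \textbf{An exponential lower bound.} There are two well-conditioned datasets of $n$ unit vectors, a constant distance apart, whose messages cannot be told apart unless $N\ge e^{\Omega(n)}$ (Theorem~\ref{theo:lower}).
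\end{enumerate}
Thus the sample size is not hidden in the absolute sense of~\cite{feng}, and neither is the Gram matrix of the data. The secret seed can nevertheless make reconstruction require an exponentially long message.

\subsection{Notations and Organization of the Paper}

Vectors and matrices are set in boldface, $[n]=\{1,\ldots,n\}$, and $\imath=\sqrt{-1}$. For $\kk\in\ZZ_{\ge0}^n$ with $|\kk|\equiv\sum_jk_j=c$, we write $\binom c\kk$ for the multinomial coefficient and put
\[
\w^\kk\equiv\prod_{j=1}^nw_j^{k_j},\qquad \B[\kk]\equiv\prod_{i,j=1}^nB_{ij}^{k_ik_j}.
\]
The entrywise $h$th power of $\B$ is $\B^{\circ h}$. For a tuple $\ii\in[n]^m$, in which repetitions are allowed, $\B_\ii$ is the $m\times m$ matrix $(B_{i_si_t})_{s,t}$. Two measures on $\RR^p$ are \emph{congruent} if an orthogonal linear map carries one to the other.

Section~\ref{sec:previous} discusses earlier work and sets up the model. Section~\ref{sec:ident} proves identifiability, and Section~\ref{sec:finite} treats messages of finite length. The appendices contain standard tools and the proof of the lower bound.

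\section{Previous Efforts and Preliminaries}\label{sec:previous}

\subsection{Review of Previous Efforts}

\subsubsection{Random features and privacy}
Recovery of mixtures from averaged RFFs with known frequencies is the subject of compressive learning~\cite{gribonval}. Differentially private versions add noise to the average~\cite{balog,mahabadi}, while Zong et al.~\cite{zong} study the protection that the features themselves give to a user's location. The idea that a secret Gaussian matrix can be a source of privacy appears in the work of Blocki et al.~\cite{blocki} on linear sketches. We know of no earlier identifiability result for averaged RFFs with unknown frequencies.

\subsubsection{Learning with hidden Gaussian inputs}
Our problem amounts to learning a network, with weights $\X$, from its outputs on unobserved Gaussian inputs. Results of this kind are known for one-layer ReLU generators~\cite{wu} and for smoothed polynomial maps~\cite{chen}. They use the joint law of many output coordinates. Here the $n$ hidden units are summed into one complex number, and no smoothing is allowed.

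\subsubsection{Graph homomorphisms}
Lov\'asz~\cite{lovasz} proved that a weighted graph without twins is determined by its homomorphism counts from all graphs. Cai and Govorov~\cite{cai} extended this to arbitrary nonzero vertex weights. Identifiability results for block models likewise use subgraphs of several shapes~\cite{allman,gunderson}. Cliques alone carry much less information: Shapira and Tyomkyn~\cite{shapira} found a complete multipartite graphon, with infinitely many parts, that has all the clique densities of a constant graphon. Theorem~\ref{theo:clique} shows that cliques do suffice among finite graphs with positive edge weights.

\subsubsection{Arithmetic tools}
Our proof draws on several known ideas. Nonarchimedean limits of multinomial coefficients are classically related to Jacobi sums~\cite{gross,young}, and the sums in \eqref{eq:J} below are combinations of Jacobi sums. Specialization to number fields and the Frobenius congruence were applied to moment problems in~\cite{essen}. Interpolation between entrywise powers is the ``thickening'' method of counting complexity~\cite{dyer}. There, powers are obtained by replacing edges with parallel edges. That operation is unavailable for cliques, and the new step here is to replace it with a Galois automorphism.

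\subsection{The Message and Its Moments}

\begin{Definition}[RFF message,~\cite{feng}]\label{def:message}
Let $\X=[\x_1,\ldots,\x_n]\in\RR^{p\times n}$, $\bell\in\RR^n$ and $\sigma>0$. Let $\bOmega$ have i.i.d.\ rows $\bomega_1,\ldots,\bomega_N\sim\mathcal N(\mathbf 0,\sigma^{-2}\I_p)$. The message is $\bSigma\bell$, where
\[
\bSigma=\frac1{\sqrt N}\begin{bmatrix}\cos(\bOmega\X)\\ \sin(\bOmega\X)\end{bmatrix}.
\]
\end{Definition}

A client of FedRF-TCA uses $\bell=\pm\mathbf 1_n/n$. In TCA, $\bell$ equals $1/n_S$ on the $n_S$ source points and $-1/n_T$ on the $n_T$ target points. Throughout, the observer knows $\sigma$ but not $\bOmega$, and $\X$ does not depend on $\bOmega$. In FedRF-TCA, where $\X$ is the output of a feature extractor, this describes the first round, or any one round with a frozen extractor.

Put $\mu=\sum_j\ell_j\delta_{\x_j}$. Entries $a$ and $N+a$ of $\sqrt N\bSigma\bell$ are the real and imaginary parts of a number $Z_a$, and $Z_1,\ldots,Z_N$ are independent copies of
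\[
Z_\mu\equiv\sum_{j=1}^n\ell_je^{\imath\bomega^\T\x_j},\qquad\bomega\sim\mathcal N(\mathbf 0,\sigma^{-2}\I_p).
\]

\begin{Definition}[Clique sums]
For a vector $\w$ and a symmetric matrix $\B$ of size $n$ over a commutative ring, and an integer $c\ge1$, let
\[
m_c(\w,\B)\equiv\sum_{|\kk|=c}\binom c\kk\w^\kk\,\B[\kk]
=\sum_{\ii\in[n]^c}\ \prod_{s=1}^cw_{i_s}\prod_{s,t=1}^cB_{i_si_t}.
\]
\end{Definition}

This is the homomorphism count from the complete graph on $c$ vertices to the graph with vertex weights $w_jB_{jj}$ and edge weights $B_{ij}^2$. Since $\EE e^{\imath\bomega^\T\X\kk}=e^{-\|\X\kk\|_2^2/(2\sigma^2)}$, the multinomial theorem gives
\begin{equation}\label{eq:moments}
\EE[Z_\mu^c]=m_c(\bell,\B),\qquad B_{ij}=e^{-\x_i^\T\x_j/(2\sigma^2)}.
\end{equation}
Replacing $\B$ with $\B^{\circ h}$ amounts to changing the bandwidth to $\sigma/\sqrt h$.

\section{An Arithmetic Approach to Identifiability}\label{sec:ident}

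\subsection{Identifiability of Every Dataset}

\begin{Theorem}[Identifiability without the seed]\label{theo:main}
Fix $\sigma>0$, and let $\mu,\nu$ be nonzero finitely supported signed measures on $\RR^p$. The following are equivalent:
\begin{itemize}
\item[(i)] $Z_\mu$ and $Z_\nu$ have the same law;
\item[(ii)] $\EE[Z_\mu^c]=\EE[Z_\nu^c]$ for all sufficiently large integers $c$;
\item[(iii)] $\mu$ and $\nu$ are congruent.
\end{itemize}
\end{Theorem}

If the data points are distinct, the law of a client's message therefore determines $n$, and determines $\X^\T\X$ up to relabeling. With the TCA weights it determines $n_S$, $n_T$ and the joint Gram matrix of the two domains.

It is hard to read the data off the growth of the moments \eqref{eq:moments}. For large $c$, the largest factors $\B[\kk]$ are those for which $\X\kk/c$ is close to the point of the convex hull nearest the origin, and these terms can involve all the data points at once. We use instead the following algebraic statement, which assumes no definiteness.

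\begin{Theorem}[Cliques determine a positive weighted graph]\label{theo:clique}
Let $\B\in\RR^{n\times n}$ and $\B'\in\RR^{n'\times n'}$ be symmetric matrices with positive entries, each with pairwise distinct rows. Let $\w\in\RR^n$ and $\w'\in\RR^{n'}$ have nonzero entries. Suppose that
\begin{equation}\label{eq:hyp}
m_c(\w,\B)=m_c(\w',\B')\quad\text{for all sufficiently large }c.
\end{equation}
Then $n=n'$, and there is a permutation $\pi$ with $w'_{\pi(j)}=w_j$ and $B'_{\pi(i)\pi(j)}=B_{ij}$ for all $i,j$.
\end{Theorem}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Orthogonal invariance of the law of $\bomega$ gives (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is immediate. Assume (ii), and write each measure with distinct atoms and nonzero weights. The matrix $\B$ in \eqref{eq:moments} has distinct rows, since equality of rows $i$ and $j$ would make $\x_i-\x_j$ orthogonal to both $\x_i$ and $\x_j$. By Theorem~\ref{theo:clique}, after relabeling, the two measures have the same weights and the same Gram matrix. Two families of vectors in $\RR^p$ with the same Gram matrix differ by an orthogonal map.
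\end{proof}

\begin{Remark}[Finite support is needed]\normalfont
In polar coordinates $(r,\theta)$ on $\RR^2$, let $g_j(\theta)=1+\cos(2j\theta)/20$ for $j=1,2$. Since $g_j$ is positive and $\pi$-periodic with $g_j+g_j''>0$, the function $rg_j(\theta)$ is a norm. For every norm on the plane, $e^{-\|\cdot\|}$ is the characteristic function of a bivariate Cauchy distribution~\cite{ferguson}. The two distributions obtained in this way have the same message law, because under a Gaussian frequency $\theta$ is uniform and independent of $r$. They are not congruent, as only the second is invariant under a quarter turn.
\end{Remark}

\subsection{From One Bandwidth to All Bandwidths}

The first step toward Theorem~\ref{theo:clique} is to change the bandwidth modulo a prime. Let $q$ be a prime, and let $\cV$ be the ring of integers of a finite extension of the $q$-adic field $\QQ_q$. Denote its maximal ideal by $\mm$, and put $Q=|\cV/\mm|$. We use the group $\UU\subset\cV$ of $(Q-1)$th roots of unity and the Teichm\"uller map $\tau\colon\cV\to\UU\cup\{0\}$, recalled in Lemma~\ref{lem:teich} of Appendix~\ref{app:lemmas}.

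\begin{Lemma}[Change of bandwidth modulo $\mm$]\label{lem:local}
Let $\w,\w'$ be vectors and $\B,\B'$ symmetric matrices whose entries are units of $\cV$, and suppose that \eqref{eq:hyp} holds in $\cV$. Then for every $c\ge1$ and every positive integer $h$ coprime to $Q-1$,
\[
m_c(\w,\B^{\circ h})\equiv m_c(\w',\B'^{\circ h})\pmod\mm.
\]
\end{Lemma}

\begin{proof}
Apply $\tau$ entrywise to get $\vv=\tau(\w)$ and $\bT=\tau(\B)$, and likewise $\vv',\bT'$.

\emph{Step 1: passing to roots of unity.} Let $C=cQ^{2b}$ with $b\ge1$. We claim that
\begin{equation}\label{eq:step1}
m_C(\w,\B)\equiv m_C(\vv,\bT)\pmod{\mm^b}.
\end{equation}
If $|\kk|=C$, then $C$ divides $k_j\binom C\kk$ for each $j$, because for $k_j\ge1$ this number is $C$ times a multinomial coefficient of order $C-1$. As $Q$ is a prime power, either $Q^b$ divides $\binom C\kk$, or $Q^b$ divides every $k_j$. In the first case the terms indexed by $\kk$ vanish modulo $\mm^b$ on both sides. In the second case $\w^\kk\B[\kk]=y^{Q^b}$ for some $y\in\cV$, and $\vv^\kk\bT[\kk]=\tau(y)^{Q^b}=\tau(y)$. These are congruent modulo $\mm^b$ by Lemma~\ref{lem:teich}. This proves \eqref{eq:step1}.

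\emph{Step 2: taking the limit.} The value $\bT[\kk]$ depends only on the class of $\kk$ in $\Lambda=(\ZZ/(Q-1)\ZZ)^n$. Expanding the power below and using orthogonality of the characters of $\UU^n$, we find for every $C\ge1$ that
\begin{equation}\label{eq:fourier}
m_C(\vv,\bT)=\frac1{(Q-1)^n}\sum_{\kk\in\Lambda}\sum_{\uu\in\UU^n}\bT[\kk]\,\uu^{-\kk}(\vv^\T\uu)^C.
\end{equation}
Note that $Q-1$ is a unit of $\cV$. Define
\begin{equation}\label{eq:J}
J_c(\vv,\bT)=\frac1{(Q-1)^n}\sum_{\kk\in\Lambda}\sum_{\uu\in\UU^n}\bT[\kk]\,\uu^{-\kk}\,\tau(\vv^\T\uu)^c.
\end{equation}
As $b\to\infty$, we have $(\vv^\T\uu)^{cQ^{2b}}\to\tau(\vv^\T\uu)^c$ in $\cV$. Hence \eqref{eq:step1} and \eqref{eq:fourier} give $m_{cQ^{2b}}(\w,\B)\to J_c(\vv,\bT)$. The same holds for the primed data, so \eqref{eq:hyp} yields the exact equality
\begin{equation}\label{eq:Jequal}
J_c(\vv,\bT)=J_c(\vv',\bT')\quad\text{for all }c\ge1.
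\end{equation}

\emph{Step 3: Galois conjugation.} Every summand in \eqref{eq:J} lies in $\UU\cup\{0\}$. Thus \eqref{eq:Jequal} is an identity in the cyclotomic field $\QQ(\UU)$. Choose $d\ge1$ with $dh\equiv1\pmod{Q-1}$, and let $\phi$ be the automorphism of this field with $\phi(\zeta)=\zeta^d$ for $\zeta\in\UU$. It raises each summand to the power $d$. Since $\zeta^{dh}=\zeta$ on $\UU\cup\{0\}$,
\[
\phi\big(J_{ch}(\vv,\bT)\big)=\frac1{(Q-1)^n}\sum_{\kk\in\Lambda}\sum_{\uu\in\UU^n}\bT[\kk]^d\,\uu^{-d\kk}\,\tau(\vv^\T\uu)^c.
\]
Now substitute $h\kk$ for $\kk$, which permutes $\Lambda$. The factor $\uu^{-d\kk}$ becomes $\uu^{-\kk}$. The exponents in $\bT[\kk]$ are \emph{quadratic} in $\kk$, so $\bT[\kk]^d$ becomes $\bT[\kk]^{dh^2}=\bT^{\circ h}[\kk]$. Therefore
\[
\phi\big(J_{ch}(\vv,\bT)\big)=J_c(\vv,\bT^{\circ h}).
\]
Applying $\phi$ to \eqref{eq:Jequal} at order $ch$ gives $J_c(\vv,\bT^{\circ h})=J_c(\vv',\bT'^{\circ h})$.

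Finally, $\tau(y)\equiv y\pmod\mm$ for all $y$. Comparing \eqref{eq:fourier} and \eqref{eq:J} for the matrix $\bT^{\circ h}$, we get
\[
J_c(\vv,\bT^{\circ h})\equiv m_c(\vv,\bT^{\circ h})\equiv m_c(\w,\B^{\circ h})\pmod\mm,
\]
and likewise for the primed data.
\end{proof}

We return to the real data of Theorem~\ref{theo:clique}. Let $\cR\subset\RR$ be the ring generated by the entries of $\w,\w',\B,\B'$ and their inverses. Lemma~\ref{lem:special} in Appendix~\ref{app:lemmas} supplies homomorphisms from $\cR$ to rings $\cV$ as above, with residue degree at most a constant $f_0$. Any such homomorphism sends the entries to units and preserves \eqref{eq:hyp}. For $\gamma>0$, put
\[
a_c(\gamma)=\sum_{|\kk|=c,\ \B[\kk]=\gamma}\binom c\kk\w^\kk\in\cR,
\]
and define $a'_c(\gamma)$ from $(\w',\B')$ in the same way. Then $m_c(\w,\B^{\circ h})=\sum_\gamma a_c(\gamma)\gamma^h$. The next lemma thus says that the moments agree at every bandwidth.

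\begin{Lemma}[Change of bandwidth over $\RR$]\label{lem:global}
Under the assumptions of Theorem~\ref{theo:clique}, $a_c(\gamma)=a'_c(\gamma)$ for all $c\ge1$ and $\gamma>0$.
\end{Lemma}

\begin{proof}
Fix $c$, and let $\gamma_1,\ldots,\gamma_L$ be the distinct values taken by $\B[\kk]$ and $\B'[\kk]$ for $|\kk|=c$. Put $b_i=a_c(\gamma_i)-a'_c(\gamma_i)$, and suppose that one of these, say $b_1$, is nonzero. Let $D=(f_0+1)!$ and $h_j=1+(j-1)D$ for $j\in[L]$. The $\gamma_i$ are positive, so the $\gamma_i^D$ are distinct. By the Vandermonde formula,
\[
\delta=b_1\det\big(\gamma_i^{h_j}\big)_{i,j\in[L]}
\]
is a nonzero element of $\cR$.

Every prime $r$ dividing $h_1\cdots h_L$ exceeds $f_0+1$. By the Chinese remainder theorem and Dirichlet's theorem, there are arbitrarily large primes $q$ that are primitive roots modulo all these $r$. For such a $q$, large enough, Lemma~\ref{lem:special} gives $\varphi\colon\cR\to\cV$ with $\varphi(\delta)$ a unit and $Q=q^f$, where $1\le f\le f_0$. The order of $q$ modulo $r$ is $r-1>f$, so $r$ does not divide $Q-1$. Hence every $h_j$ is coprime to $Q-1$, and Lemma~\ref{lem:local} gives
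\[
\sum_{i=1}^L\varphi(b_i)\varphi(\gamma_i)^{h_j}\equiv0\pmod\mm,\qquad j\in[L].
\]
The matrix of this system is invertible modulo $\mm$. Thus $\varphi(b_1)\in\mm$, which is impossible because $\varphi(\delta)$ is a unit.
\end{proof}

\subsection{From All Bandwidths to the Matrix}

We next choose $c$ so that a single value $\B[\kk]$ encodes a whole submatrix. For a symmetric $m\times m$ matrix $\E$ with positive entries, let
\[
W(\E)=\sum_{\ii\in[n]^m,\ \B_\ii=\E}w_{i_1}\cdots w_{i_m}\in\cR,
\]
and define $W'(\E)$ from $(\w',\B')$.

\begin{Lemma}[Submatrix counts]\label{lem:submatrix}
Under the assumptions of Theorem~\ref{theo:clique}, $W(\E)=W'(\E)$ for all $m\ge1$ and all $\E$.
\end{Lemma}

\begin{proof}
Suppose that $\delta=W(\E)-W'(\E)\ne0$. For a large prime $q$, take $\varphi\colon\cR\to\cV$ from Lemma~\ref{lem:special}, with $\varphi(\delta)$ a unit. Put $z_s=Q^{2^s}$ for $s\in[m]$, and $c=|\z|$.

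The integers $2^s+2^t$ with $s\le t$ are distinct. If $\mathbf F\ne\E$ is symmetric with positive entries, it follows that
\[
\log\mathbf F[\z]-\log\E[\z]=\sum_{s,t}\log(F_{st}/E_{st})\,Q^{2^s+2^t}
\]
is a nonzero real polynomial in $Q$. There are finitely many matrices $\B_\ii$ of size $m$. So for $q$ large, $\B_\ii[\z]=\E[\z]$ holds if and only if $\B_\ii=\E$, and similarly for $\B'$.

Each $z_s$ is a power of $q$. In $\ZZ[u_1,\ldots,u_n]$ we therefore have
\[
(u_1+\cdots+u_n)^c\equiv\prod_{s=1}^m(u_1^{z_s}+\cdots+u_n^{z_s})=\sum_{\ii\in[n]^m}u_{i_1}^{z_1}\cdots u_{i_m}^{z_m}\pmod q.
\]
The exponent vector $\kk$ of the monomial indexed by $\ii$ satisfies $\B[\kk]=\B_\ii[\z]$. Apply the $\ZZ$-linear map that sends $\uu^\kk$ to $\w^\kk$ if $\B[\kk]=\E[\z]$, and to $0$ otherwise. This gives
\[
a_c(\E[\z])\equiv\sum_{\ii\colon\B_\ii=\E}w_{i_1}^{z_1}\cdots w_{i_m}^{z_m}\pmod{q\cR}.
\]
As $y^{z_s}=y$ in the field $\cV/\mm$, we obtain $\varphi(a_c(\E[\z]))\equiv\varphi(W(\E))\pmod\mm$. The same holds for the primed data. Lemma~\ref{lem:global} now gives $\varphi(\delta)\in\mm$, a contradiction.
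\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:clique}]
By symmetry, assume $n'\le n$. Let $\Pi'$ be the possibly empty set of bijections $\pi\colon[n]\to[n']$ with $B'_{\pi(i)\pi(j)}=B_{ij}$ for all $i,j$. Define $\Pi$ in the same way with $\B$ in place of $\B'$.

Given $\kk\in\ZZ_{\ge1}^n$, let $\ii$ list each $j\in[n]$ exactly $k_j$ times, and set $\E=\B_\ii$. Suppose that $\B'_{\ii'}=\E$. If $i_s\ne i_t$, then rows $s$ and $t$ of $\E$ differ, and so $i'_s\ne i'_t$. The $n$ sets $\{i'_s:i_s=j\}$ are thus disjoint nonempty subsets of $[n']$. It follows that $n'=n$ and that $i'_s=\pi(i_s)$ for a unique $\pi\in\Pi'$. Conversely, each $\pi\in\Pi'$ gives such a tuple. The same reasoning applies to $\B$, so Lemma~\ref{lem:submatrix} reads
\[
\sum_{\pi\in\Pi}\prod_{j=1}^nw_{\pi(j)}^{k_j}=\sum_{\pi\in\Pi'}\prod_{j=1}^n\big(w'_{\pi(j)}\big)^{k_j}\qquad\text{for all }\kk\in\ZZ_{\ge1}^n.
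\]
The functions $\kk\mapsto\y^\kk$, for distinct vectors $\y$ with nonzero entries, are linearly independent by Dedekind's lemma on characters. The function $\kk\mapsto\w^\kk$ has a positive coefficient on the left, since $\Pi$ contains the identity. It must therefore occur on the right, and this gives the required $\pi\in\Pi'$.
\end{proof}

\subsection{Further Consequences}

A common variant of RFFs uses the features $\sqrt{2/N}\cos(\bomega_a^\T\x+\beta_a)$, with independent phases $\beta_a$ uniform on $[0,2\pi)$~\cite{rahimi}. Write $\check\mu$ for the image of $\mu$ under $\x\mapsto-\x$.

\begin{Corollary}[Random phases]
With secret frequencies and phases, nonzero finitely supported signed measures $\mu$ and $\nu$ give messages with the same law if and only if $\mu*\check\mu$ and $\nu*\check\nu$ are congruent.
\end{Corollary}

\begin{proof}
Up to scale, the entries of the message are independent copies of $|Z_\mu|\cos\beta$, with $\beta$ uniform and independent of $Z_\mu$. This variable is bounded and symmetric, and its moment of order $2c$ is $\binom{2c}c4^{-c}\,\EE|Z_\mu|^{2c}$. Its law and the law of $|Z_\mu|^2=Z_{\mu*\check\mu}$ therefore determine each other. The measure $\mu*\check\mu$ has positive mass at the origin, so Theorem~\ref{theo:main} applies.
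\end{proof}

\begin{Corollary}[Block models]
Consider stochastic block models with finitely many blocks, block proportions $\alpha_j>0$, and a symmetric matrix of edge probabilities $P_{ij}\in(0,1]$ with distinct rows. If two such models have the same density of $c$-cliques for all sufficiently large $c$, then they coincide up to relabeling the blocks.
\end{Corollary}

\begin{proof}
The density is $\sum_\ii\prod_s\alpha_{i_s}\prod_{s<t}P_{i_si_t}=m_c(\w,\B)$, with $B_{ij}=\sqrt{P_{ij}}$ and $w_j=\alpha_j/B_{jj}$. Apply Theorem~\ref{theo:clique}.
\end{proof}

Positivity cannot be dropped here, since all bipartite models with a given edge density have the same clique densities.

\section{Reconstruction from Finitely Many Features}\label{sec:finite}

We now take $\bell=\mathbf 1_n/n$. Write $\mu_\X$ for the empirical measure of $\X$, and $m_c(\X)=\EE[Z_{\mu_\X}^c]$. We measure errors by the pseudometric $\Delta(\X,\Y)$, defined as the least $r$ for which there are an orthogonal matrix $\bO$ and a coupling of $\mu_\X$ and $\mu_\Y$ supported on pairs with $\|\bO\x_i-\y_j\|_2\le r$. When both matrices have $n$ columns, Birkhoff's theorem gives
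\[
\Delta(\X,\Y)=\min_{\bO,\pi}\max_j\|\bO\x_j-\y_{\pi(j)}\|_2,
\]
where $\pi$ ranges over permutations.

\subsection{Performance Guarantee of Moment Matching}

\begin{algorithm}[htb]
\caption{Moment matching without the seed}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} message $Z_1,\ldots,Z_N$, bandwidth $\sigma$, bounds $n_0,\rho$, order $c_0$, and failure probability $\eta$.
\STATE Set $\hat m_c=\frac1N\sum_{a=1}^N\operatorname{Re}(Z_a^c)$ for $c\in[c_0]$, and $\varepsilon=\sqrt{2\log(2c_0/\eta)/N}$.
\STATE Among matrices $\Y$ with at most $n_0$ columns, all of norm at most $\rho$, that satisfy $\max_{c\le c_0}|m_c(\Y)-\hat m_c|\le\varepsilon$, choose one with the fewest columns. Report failure if there is none.
\STATE \textbf{return} this matrix $\hat\X$ and its number of columns $\hat n$.
\end{algorithmic}
\end{algorithm}

\begin{Theorem}[Dimension-free recovery]\label{theo:upper}
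There are an integer $c_0$ depending only on $n_0$, and constants $C,\alpha>0$ depending only on $(n_0,\rho,\sigma)$, with the following property. Let $p,N\ge1$ and $\eta\in(0,1)$, and let $\X\in\RR^{p\times n}$ have $n\le n_0$ columns of norm at most $\rho$. With probability at least $1-\eta$, the output of Algorithm~\ref{alg} satisfies
\[
\hat n\le n\qquad\text{and}\qquad\Delta(\X,\hat\X)\le C\left(\frac{\log(2/\eta)}N\right)^\alpha.
\]
On this event, $\hat n=n$ whenever the last bound is less than $\frac12\min_{i\ne j}\|\x_i-\x_j\|_2$.
\end{Theorem}

\begin{proof}
For $n,n'\le n_0$, regard the differences $m_c(\w,\B)-m_c(\w',\B')$, $c\ge1$, as real polynomials in the entries. By Hilbert's basis theorem, the ideal they generate is generated by those with $c\le c_0$, for some $c_0$ depending only on $n_0$. Put
\[
F(\X,\Y)=\sum_{c=1}^{c_0}\big(m_c(\X)-m_c(\Y)\big)^2.
\]
If $F(\X,\Y)=0$, then all the moments agree, and Theorem~\ref{theo:main} gives $\Delta(\X,\Y)=0$.

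Fix $n,n',p\le n_0$. The function $F$ is real analytic and vanishes at the origin. The function $\Delta$ is Lipschitz and vanishes on $F^{-1}(0)$. By Lemma~\ref{lem:loj},
\begin{equation}\label{eq:holder}
\Delta(\X,\Y)\le C_1F(\X,\Y)^\alpha
\end{equation}
whenever all columns have norm at most $\rho$. There are finitely many triples $(n,n',p)$ and $F$ is bounded, so one choice of $C_1,\alpha$ serves for all of them. If $p>n_0$, move $\X$ and $\Y$ into the first $n_0$ coordinates by separate orthogonal maps. This changes neither side of \eqref{eq:holder}, and $\Delta$ computed in $\RR^p$ is at most $\Delta$ computed in $\RR^{n_0}$. Hence \eqref{eq:holder} holds for all $p$.

The moments are real by \eqref{eq:moments}, and $|Z_a|\le1$. By Hoeffding's inequality, with probability at least $1-\eta$ we have $|\hat m_c-m_c(\X)|\le\varepsilon$ for all $c\le c_0$. Then $\X$ is a candidate in the algorithm, so $\hat n\le n$ and $F(\X,\hat\X)\le4c_0\varepsilon^2$. The error bound follows from \eqref{eq:holder}. Finally, each $\bO\x_j$ lies within $\Delta(\X,\hat\X)$ of some column of $\hat\X$, for an optimal $\bO$. Under the separation condition these columns are distinct, so $\hat n\ge n$.
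\end{proof}

\subsection{An Exponential Lower Bound}

The proof above gives no explicit values for $c_0$, $C$ or $\alpha$, and we make no claim that Algorithm~\ref{alg} is efficient. The number of features needed must in fact grow quickly with $n$, for every estimator.

\begin{Theorem}[Exponentially many features are necessary]\label{theo:lower}
For every $\sigma>0$ there is $\kappa>0$ such that the following holds for all sufficiently large $n$ and all $p\ge n$. There are $\X,\Y\in\RR^{p\times n}$, with unit columns and Gram matrices with spectrum in $[2/5,8/5]$, such that $\Delta(\X,\Y)\ge1/60$ and, for every $N$, the laws of their messages are within $Ne^{-\kappa n}$ in total variation.

Consequently, an estimator that has error less than $1/120$ with probability at least $2/3$ on both datasets requires $N\ge e^{\kappa n}/3$.
\end{Theorem}

The proof is in Appendix~\ref{app:lower}. A Gram matrix has order $n^2$ free entries, which is enough to match all moments of a planar distribution up to a degree of order $n$. Half of the data points are used for this purpose, and the other half smooth the distribution.

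\begin{Remark}[Scope of the protection]\normalfont
Theorem~\ref{theo:lower} rules out uniform reconstruction from short messages. It does not assert differential privacy, and some features of the data leak quickly. For instance, $\|\bSigma\bell\|_2^2=\frac1N\sum_a|Z_a|^2$ is an unbiased estimate of the average entry of the Gaussian kernel matrix, with variance at most $1/N$.
\end{Remark}

\section{Conclusion and Perspectives}

For the Gaussian kernel, the law of an averaged RFF message determines a finite weighted dataset up to an orthogonal transformation, and this is the only ambiguity. A long enough message reveals the sample size of distinct points and their Gram matrix to any accuracy, although the length required can be exponential in the sample size.

We have not determined whether $e^{O(n)}$ features always suffice for bounded, well-conditioned data, nor how $c_0$ grows with $n_0$. Other kernels also remain open. Step~3 of Lemma~\ref{lem:local} uses the fact that the logarithm of the Gaussian kernel is a quadratic form, and it does not apply to the Laplacian or Cauchy kernel.

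\begin{thebibliography}{99}
\bibitem{rahimi} A. Rahimi and B. Recht, ``Random features for large-scale kernel machines,'' in \emph{NIPS}, 2007.
\bibitem{feng} Z. Feng, Y. Wang, J. Li, F. Yang, J. Lou, T. Mi, R. C. Qiu, and Z. Liao, ``Robust and communication-efficient federated domain adaptation via random features,'' arXiv:2311.04686, 2023.
\bibitem{gribonval} R. Gribonval, G. Blanchard, N. Keriven, and Y. Traonmilin, ``Statistical learning guarantees for compressive clustering and compressive mixture modeling,'' arXiv:2004.08085, 2020.
\bibitem{balog} M. Balog, I. Tolstikhin, and B. Sch\"olkopf, ``Differentially private database release via kernel mean embeddings,'' in \emph{ICML}, 2018.
\bibitem{mahabadi} S. Mahabadi, S. Silwal, and T. Wagner, ``Random Fourier features in near-linear time,'' arXiv:2610.14751, 2026.
\bibitem{zong} Z. Zong et al., ``Privacy by projection: Federated population density estimation by projecting on random features,'' \emph{Proc. Privacy Enhancing Technologies}, 2023.
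\bibitem{blocki} J. Blocki, A. Blum, A. Datta, and O. Sheffet, ``The Johnson--Lindenstrauss transform itself preserves differential privacy,'' in \emph{FOCS}, 2012.
\bibitem{wu} S. Wu, A. G. Dimakis, and S. Sanghavi, ``Learning distributions generated by one-layer ReLU networks,'' in \emph{NeurIPS}, 2019.
\bibitem{chen} S. Chen, J. Li, Y. Li, and A. R. Zhang, ``Learning polynomial transformations via generalized tensor decompositions,'' in \emph{STOC}, 2023.
\bibitem{lovasz} L. Lov\'asz, ``The rank of connection matrices and the dimension of graph algebras,'' \emph{European J. Combin.}, vol.~27, 2006.
\bibitem{cai} J.-Y. Cai and A. Govorov, ``On a theorem of Lov\'asz that $\hom(\cdot,H)$ determines the isomorphism type of $H$,'' in \emph{ITCS}, 2020.
\bibitem{allman} E. S. Allman, C. Matias, and J. A. Rhodes, ``Parameter identifiability in a class of random graph mixture models,'' arXiv:1006.0826, 2010.
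\bibitem{gunderson} L. M. Gunderson, G. Bravo-Hermsdorff, and P. Orbanz, ``The graph pencil method: Mapping subgraph densities to stochastic block models,'' arXiv:2402.00188, 2024.
\bibitem{shapira} A. Shapira and M. Tyomkyn, ``Quasirandom graphs and the pantograph equation,'' arXiv:2101.08173, 2021.
\bibitem{gross} B. H. Gross and N. Koblitz, ``Gauss sums and the $p$-adic $\Gamma$-function,'' \emph{Ann. of Math.}, vol.~109, 1979.
\bibitem{young} P. T. Young, ``On Jacobi sums, multinomial coefficients, and $p$-adic hypergeometric functions,'' \emph{J. Number Theory}, vol.~52, 1995.
\bibitem{essen} A. van den Essen, D. Wright, and W. Zhao, ``On the image conjecture,'' \emph{J. Algebra}, vol.~340, 2011.
\bibitem{dyer} M. Dyer and C. Greenhill, ``The complexity of counting graph homomorphisms,'' \emph{Random Structures \& Algorithms}, vol.~17, 2000.
\bibitem{ferguson} T. S. Ferguson, ``A representation of the symmetric bivariate Cauchy distribution,'' \emph{Ann. Math. Statist.}, vol.~33, 1962.
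\bibitem{serre} J.-P. Serre, \emph{Local Fields}. Springer, 1979.
\bibitem{bierstone} E. Bierstone and P. D. Milman, ``Semianalytic and subanalytic sets,'' \emph{Publ. Math. IH\'ES}, vol.~67, 1988.
\bibitem{stein} E. M. Stein, \emph{Harmonic Analysis}. Princeton University Press, 1993.
\end{thebibliography}

\appendices

\section{Useful Lemmas}\label{app:lemmas}

\begin{Lemma}[Teichm\"uller representatives, {\cite[Chapter~II]{serre}}]\label{lem:teich}
Let $\cV$ be the ring of integers of a finite extension of $\QQ_q$, with maximal ideal $\mm$ and residue field of size $Q$. The $(Q-1)$th roots of unity in $\cV$ form a cyclic group $\UU$ of order $Q-1$. Each $y\in\cV$ is congruent modulo $\mm$ to a unique $\tau(y)\in\UU\cup\{0\}$. The map $\tau$ is multiplicative, and $y^{Q^b}\equiv\tau(y)\pmod{\mm^{b+1}}$ for all $b\ge0$.
\end{Lemma}

The next lemma is also standard. We include the proof because we need $f_0$ to be independent of $\delta$.

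\begin{Lemma}[Specialization]\label{lem:special}
Let $\cR$ be a finitely generated subring of $\RR$. There is an integer $f_0$ with the following property. For every nonzero $\delta\in\cR$ and all but finitely many primes $q$, there is a ring homomorphism $\varphi\colon\cR\to\cV$ such that $\varphi(\delta)$ is a unit. Here $\cV$ is the ring of integers of a finite extension of $\QQ_q$, with residue field of size $q^f$ for some $f\le f_0$.
\end{Lemma}

\begin{proof}
Let $\cR_\QQ\subset\RR$ be the $\QQ$-algebra generated by $\cR$. By Noether normalization, it is generated by some number $f_0$ of elements as a module over a polynomial subring $\QQ[t_1,\ldots,t_s]$. The constant term $g$ of an integral equation of least degree for $\delta$ is a nonzero element of this subring, and $\delta$ divides $g$ in $\cR_\QQ$.

Choose a point of $\QQ^s$ at which $g\ne0$, and a maximal ideal of $\cR_\QQ$ lying over it. The quotient is a number field of degree at most $f_0$, in which $\delta$ has nonzero image. For all but finitely many $q$, at any place above $q$, the images of the generators of $\cR$ are integral and the image of $\delta$ is a unit. Take $\cV$ to be the ring of integers of the completion at such a place.
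\end{proof}

\begin{Lemma}[\L ojasiewicz inequality, {\cite[Section~6]{bierstone}}]\label{lem:loj}
Let $F$ be a real analytic function on a Euclidean space, with at least one zero. For each compact set there are $C,\alpha>0$ such that $\operatorname{dist}(\y,F^{-1}(0))\le C|F(\y)|^\alpha$ for all $\y$ in that set.
\end{Lemma}

\section{Proof of Theorem~\ref{theo:lower}}\label{app:lower}

\subsection{A Sphere of Datasets}

Let $k=\lfloor n/8\rfloor$. The $2k\times2k$ matrices of rank less than $k$ form an algebraic cone of codimension $(k+1)^2$. A generic real linear subspace of dimension $(k+1)^2$ therefore meets this cone only at zero. Let $\mathcal S$ be the unit sphere of such a subspace. By compactness, the $k$th largest singular value is at least some $s>0$ on $\mathcal S$. The map
\[
\Phi(\E)=\E(s^2\I_{2k}+\E^\T\E)^{-1/2},\qquad\E\in\mathcal S,
\]
is continuous and odd. It satisfies $\|\Phi(\E)\|_2\le1$. At least $k$ singular values of $\Phi(\E)$ are $1/\sqrt2$ or more, so $\|\Phi(\E)\|_F^2\ge k/2$.

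Let $\bP$ be the adjacency matrix of the path $1,2,\ldots,4k$, with weight $-1$ on the edge $\{1,2\}$ and weight $1$ on the other edges. Then $\|\bP\|_2\le2$, and no permutation other than the identity preserves $\bP$. Set
\[
\G(\E)=\I_{4k}+\frac14\bP+\frac1{20}\begin{bmatrix}\mathbf 0&\Phi(\E)\\ \Phi(\E)^\T&\mathbf 0\end{bmatrix}.
\]
This matrix has unit diagonal and spectrum in $[0.45,1.55]$. Let $\X(\E)\in\RR^{p\times n}$ be the positive square root of $\G(\E)\oplus\I_{n-4k}$, padded with zero rows. Let $S_\E=\sum_{j\le4k}e^{\imath\bomega^\T\x_j(\E)}$, viewed as a random vector in $\RR^2$.

The mixed moments of $S_\E$ of degrees $1$ to $k$ are continuous in $\E$. There are $k(k+3)/2$ of them, which is at most $\dim\mathcal S=k^2+2k$. By the Borsuk--Ulam theorem, there is $\E\in\mathcal S$ for which these moments are the same for $S_\E$ and $S_{-\E}$. Take $\X=\X(\E)$ and $\Y=\X(-\E)$.

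\subsection{The Datasets Are Far Apart}

Suppose that $r=\max_j\|\bO\x_j-\y_{\pi(j)}\|_2<1/60$ for some $\bO$ and $\pi$. The columns are unit vectors, so $|\x_i^\T\x_j-\y_{\pi(i)}^\T\y_{\pi(j)}|\le2r$. Extend $\bP$ by zeros to size $n$. The entries of $\Phi(\E)$ are at most $1$ in absolute value, and hence
\[
\tfrac14|P_{ij}-P_{\pi(i)\pi(j)}|\le2r+\tfrac1{10}<\tfrac14.
\]
Since $\bP$ has integer entries, $\pi$ preserves it, and so fixes $1,\ldots,4k$. Let $\X_0,\Y_0$ consist of the first $4k$ columns of $\X,\Y$. Then
\[
\frac{\sqrt k}{10}\le\frac{\sqrt2}{10}\|\Phi(\E)\|_F=\|\G(\E)-\G(-\E)\|_F
\le(\|\X_0\|_2+\|\Y_0\|_2)\,\|\bO\X_0-\Y_0\|_F\le3\cdot2\sqrt k\,r<\frac{\sqrt k}{10}.
\]
This contradiction proves that $\Delta(\X,\Y)\ge1/60$.

\subsection{The Messages Are Close}

The last $n-4k$ columns of each dataset are orthonormal and orthogonal to the others. Thus $nZ_{\mu_\X}$ and $nZ_{\mu_\Y}$ are distributed as
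\[
S_{\pm\E}+\sum_{j=1}^{n-4k}e^{\imath g_j},
\]
with $g_j\sim\mathcal N(0,\sigma^{-2})$ independent of each other and of $S_{\pm\E}$. Their characteristic functions on $\RR^2$ are $\chi_\pm\psi^{n-4k}$, where $\chi_\pm$ is that of $S_{\pm\E}$ and $\psi$ is that of $e^{\imath g_1}$.

The law of $e^{\imath g_1}$ has a smooth density on the circle. Its nonzero linear functionals have no atoms, so $|\psi(\xi)|<1$ for $\xi\ne0$. Stationary phase gives $|\psi(\xi)|=O(\|\xi\|_2^{-1/2})$~\cite[Chapter~VIII]{stein}. Consequently
\[
\theta\equiv\sup_{\|\xi\|_2\ge1/30}|\psi(\xi)|<1,\qquad\int_{\RR^2}|\psi|^5<\infty,
\]
and both quantities depend only on $\sigma$.

For $\|\xi\|_2\le1/30$, we use the equality of moments, the bound $\|S_{\pm\E}\|_2\le4k$ and Taylor's theorem to get
\[
|\chi_+(\xi)-\chi_-(\xi)|\le\frac{2(4k/30)^k}{k!}\le2\left(\frac{4e}{30}\right)^k\le2^{1-k}.
\]
For $\|\xi\|_2>1/30$, we have $|\chi_+-\chi_-|\,|\psi|^{n-4k}\le2\theta^{n/2-5}|\psi|^5$. By Fourier inversion, $nZ_{\mu_\X}$ and $nZ_{\mu_\Y}$ have densities that differ everywhere by at most $C_\sigma(2^{-k}+\theta^{n/2-5})$, for a constant $C_\sigma$. Both are supported in the disk of radius $n$. Their total variation distance is therefore at most $\pi n^2C_\sigma(2^{-k}+\theta^{n/2-5})\le e^{-\kappa n}$, for some $\kappa=\kappa(\sigma)>0$ and all large $n$. For $N$ independent copies it is at most $Ne^{-\kappa n}$.

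Finally, for any estimator $\hat\X$, the events $\Delta(\X,\hat\X)<1/120$ and $\Delta(\Y,\hat\X)<1/120$ are disjoint. If they have probability at least $2/3$ under $\X$ and $\Y$ respectively, then the total variation distance between the messages is at least $1/3$. Hence $N\ge e^{\kappa n}/3$. \qed

\end{document}
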